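# Optimal-Time Quantum Hypergraph Sparsification on Few Qubits Requires Nearly Linear QRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Gao, Ji and Ying sparsify a constant-rank hypergraph with $n$ vertices and $m$ hyperedges in quantum time $\widetilde O(\sqrt{mn}/\varepsilon)$, using a hyperedge-list oracle and QRAM. We show that the QRAM is necessary when qubits are few. Our model is a classical host with unlimited free memory and computation, which calls unitary subroutines on polylogarithmically many qubits with $M$ bits of QRAM.

Fix an even rank $r$ and allow parallel hyperedges. Let $n^{-(r-1)/2}\le\varepsilon<1$, $n^8/\varepsilon^4\le m\le n^{O(1)}$ and $M\le cn$, for a small constant $c$. We prove that finding even an $\varepsilon$-cut sparsifier takes time
$$\widetilde\Omega\Big(\frac{\sqrt{mn}}{\varepsilon}\,\min\big\{(n/M)^{1/6},\,n^{1/8}\big\}\Big).$$
Conversely, $\widetilde O(n)$ bits of QRAM suffice for time $\widetilde O(\sqrt{mn}/\varepsilon)$ when the weights are polynomially bounded integers. In this regime, the QRAM needed for the full speedup is therefore $\widetilde\Theta(n)$ bits.

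## 1 Introduction

A hypergraph sparsifier is a small reweighted collection of hyperedges with nearly the same cuts, or nearly the same energy, as the input. Sparsifiers with $\widetilde O(n/\varepsilon^2)$ hyperedges always exist, and can be found classically in time $\widetilde O(mr)$ (Jambulapati et al., 2023; Lee, 2023). Building on the graph algorithm of Apers and de Wolf (2022), Liu et al. (2025) obtained quantum time $\widetilde O(\sqrt{mn}/\varepsilon)$ at constant rank.

Their algorithm stores a sketch of the effective resistances and reads it in superposition during every search step. This requires quantum-read classical-write memory (QRAM), whose feasibility they describe as speculative. A query lower bound cannot show that QRAM is needed, since ordinary gates simulate it without any input queries. A bound on total space cannot show it either, since it also charges for ordinary classical memory. This leaves the following question:

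> *If classical memory is free, how much QRAM does the quantum speedup for hypergraph sparsification require?*

We answer it up to logarithmic factors, for few qubits and sufficiently many hyperedges.

**The Model.** A classical host calls quantum subroutines. Each is a unitary circuit of gates, input queries and QRAM operations on $q$ qubits, followed by a full measurement. The host may choose each circuit and the QRAM contents using everything it has seen, but does not react to measurements inside a call. The input is accessed through the hyperedge-list oracle of Liu et al., and a sparsifier is a reweighted sublist.

**Main Results.**

**Theorem 1.1** (Informal version of Corollary 5.1 and Theorem 4.2). *Fix an even rank $r$ and allow parallel hyperedges. Let $q=\widetilde O(1)$, $n^{-(r-1)/2}\le\varepsilon<1$ and $n^8/\varepsilon^4\le m\le n^{O(1)}$. With $M\le cn$ bits of QRAM, $\varepsilon$-cut sparsification of unit-weight hypergraphs takes time*
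$$\widetilde\Omega\Big(\frac{\sqrt{mn}}{\varepsilon}\min\{(n/M)^{1/6},n^{1/8}\}\Big).$$
*With $\widetilde O(M)$ bits, where $\sqrt n\le M\le n$, time $\widetilde O\big(\frac nM\frac{\sqrt{mn}}\varepsilon\big)$ suffices even for spectral sparsification.*

Parallel hyperedges are unnecessary when $r$ is a large enough constant. Without QRAM, a polynomial slowdown already occurs at $m\ge n^{2+\delta}/\varepsilon^4$.

*Table 1. Constant-rank sparsification. The rows for this work assume the parameters and unit weights of Theorem 1.1.*

| Reference | Qubits | QRAM bits | Time |
|---|---|---|---|
| Jambulapati et al. (2023) | 0 | 0 | $\widetilde O(m)$ |
| Liu et al. (2025) | unrestricted | unrestricted | $\widetilde O(\sqrt{mn}/\varepsilon)$ |
| This work | $\widetilde O(1)$ | $\widetilde O(n)$ | $\widetilde O(\sqrt{mn}/\varepsilon)$ |
| This work | $\widetilde O(n)$ | 0 | $\widetilde O(\sqrt{mn}/\varepsilon)$ |
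| This work | $\widetilde O(1)$ | $n^{1-\delta}$, $0<\delta\le3/4$ | $\widetilde\Omega(n^{\delta/6}\sqrt{mn}/\varepsilon)$ |
| This work | $\widetilde O(1)$ | 0 | $\widetilde\Omega(n^{1/8}\sqrt{mn}/\varepsilon)$ |

**Techniques.** Almost all hyperedges of our instance lie inside a random vertex set $S$. About $k=\Theta(n/\varepsilon^2)$ *marked* hyperedges are uniformly random, and every sparsifier keeps a constant fraction of them. The host can learn $S$ quickly. Its difficulty is testing membership in $S$ in superposition.

We follow the hybrid and adversary methods (Bennett et al., 1997; Ambainis, 2002), comparing two inputs that differ in one mark. Ordinarily, $\ell$ steps can make progress $\ell/\sqrt{mk}$. We improve this to roughly $q^{3/2}\sqrt{\ell/(mk)}$ with two estimates.

1. A block of $\ell$ instructions has total sensitivity $\widetilde O(q\ell)$ to the positions it queries lightly, whereas Grover search achieves order $\ell^2$. This must hold for all blocks and all incoming states. We obtain a small enough failure probability from high-order differences of a tensor power of the block.
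2. Apart from marks effectively known to the host, a block can involve only $O(q^2)$ marks.

Several ingredients are borrowed. Treating quantum advice by repetition and high moments follows Aaronson (2005), Chung et al. (2020) and Q. Liu (2023). Our instance is a variant of Zhandry's (2012) small-range distributions, and we analyze it with an interpolation inequality of Chen, Garza-Vargas and van Handel (2024). The second estimate adapts the density-restoring partition of Göös et al. (2017). Hiding an unsparsifiable instance among many edges is the strategy of Apers and de Wolf's lower bound.

**Related Works.** The closest earlier lower bound is the $\widetilde\Omega(\sqrt{mn}/\varepsilon)$ query bound of Apers and de Wolf for graphs, which does not depend on memory. Their algorithm uses $O(\log n)$ qubits and $\widetilde O(\sqrt{mn}/\varepsilon)$ bits of QRAM.

Chailloux et al. (2017) give QRAM-free algorithms for collision and multi-target preimage search, and Cho et al. (2024) study these problems and lattice sieving with bounded QRAM. Jaques and Rattew (2023) examine the cost of implementing QRAM itself. Time-space lower bounds such as those of Klauck et al. (2007), Hamoudi and Magniez (2023) and arXiv:2612.37740 count classical and quantum memory together. Aaronson (2021) asks about separating these resources in such tradeoffs. We know of no published sparsification lower bound that depends on the QRAM size.

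## 2 Preliminaries

### 2.1 Notation

Logarithms are to base 2. Constants $C,c>0$ depend only on $r$ and the instruction set, and may change between lines. Tildes hide powers of $\log m$.

Let $\Sigma=[n]^r$. Given $x\in\Sigma^m$ and a replacement string $b\in\Sigma^m$, let $x^J$ be $x$ with $x_i$ replaced by $b_i$ for all $i\in J$. For a function $F$, put
$$\partial_AF(x)=\sum_{J\subseteq A}(-1)^{|A\setminus J|}F(x^J),\qquad\text{so that}\qquad F(x^J)=\sum_{A\subseteq J}\partial_AF(x).$$
A function has *degree at most $D$* if it is a sum of functions that each depend on at most $D$ coordinates.

### 2.2 Hypergraph Sparsification

The energy of a weighted hypergraph $H$ is $Q_H(y)=\sum_ew_e\max_{u,v\in e}(y_u-y_v)^2$. A reweighted sublist $\widetilde H$ is an *$\varepsilon$-spectral sparsifier* if $|Q_{\widetilde H}(y)-Q_H(y)|\le\varepsilon Q_H(y)$ for all real $y$. It is an *$\varepsilon$-cut sparsifier* if this holds for all $y\in\{0,1\}^n$.

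A string $x\in\Sigma^m$ represents the unit-weight hypergraph whose $i$-th hyperedge is the set of entries of $x_i$.

### 2.3 Quantum Computing with Bounded QRAM

**Definition 2.1** ($(q,M)$-algorithm). A randomized classical host makes a sequence of calls. In each call it sets the $M$ QRAM bits, applies a list of instructions to $q$ qubits initialized to zero, and measures all qubits. An instruction is one of the following:

- a one- or two-qubit gate;
- an input query, possibly inverted or controlled;
- a coherent QRAM read;
- a classical write of one QRAM bit.

Each instruction is specified by $w=O(\log m)$ bits. The host finally outputs hyperedge indices with weights. The *time* is the worst-case number of instructions and output indices. Everything else the host does is free.

An input query has the form $\sum_iP_iG(x_i)$. Here $P_i$ projects the index register onto $i$, and $G(x_i)$ is a unitary on the other registers. This covers the size, vertex and weight oracles of Liu et al. We absorb unused index values into $P_1$, so $\sum_iP_i=\mathbb 1$. Note that $q\ge\log m$.

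**Definition 2.2** (Blocks and query weights). A *block* $U$ is a list of $\ell$ instructions together with the initial QRAM contents. There are at most $2^{M+w\ell}$ blocks. Write $U(x)$ for its unitary and $U_t(x)$ for the product of its first $t$ instructions. Define
$$X_i(x)=\sum_{t=0}^{\ell-1}U_t(x)^*P_iU_t(x),\qquad B_i(x)=\mathbb 1-\big(\mathbb 1-X_i(x)/\ell\big)^\ell .$$
Then $\sum_iX_i=\ell\,\mathbb 1$ and $0\preceq B_i\preceq\mathbb 1$.

### 2.4 Polynomial Inequalities

We use four known facts. In the first three, $h$ is a real univariate polynomial of degree at most $D$.

**(P1)** (Markov brothers.) On $[0,\delta]$ we have $\dfrac{\sup|h^{(j)}|}{j!}\le\dfrac{(4D^2/\delta)^j}{(2j)!}\sup|h|$.

**(P2)** (Chebyshev.) For $0<\kappa\le1/4$ we have $|h(1)|\le e^{3D\sqrt\kappa}\sup_{[0,1-\kappa]}|h|$.

**(P3)** (Chen et al., 2024, Section 3.) For universal constants $c_0,C_0>0$ we have $\sup_{[0,c_0/D]}|h|\le C_0\sup_{N\in\mathbb N}|h(1/N)|$.

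**(P4)** A real function $F$ of degree at most $r$ on a Boolean cube satisfies
$$\sum_v\Big(\sum_{A\ni v}\widehat F(A)^2\Big)^{1/2}\le e^rr^2\|F\|_\infty.$$
This combines the bound $r^2\|F\|_\infty$ on total $L_1$ influence (Filmus et al., 2016) with $\|f\|_2\le e^r\|f\|_1$ for degree-$r$ functions (O'Donnell, 2014, Theorem 9.22).

## 3 Short Circuits on a Hard Distribution

Fix an even $r\ge2$, an accuracy $n^{-(r-1)/2}\le\varepsilon<1$ and an integer $\ell\ge1$. Put $\Lambda=M+q+w\ell$, and assume
$$C_1\Lambda\ell^3\le n,\qquad m\ge(n/\varepsilon^2)^2(\Lambda\ell)^6. \tag{1}$$
Set
$$k=c_1n/\varepsilon^2,\qquad\theta=k/m,\qquad g=\lceil\Lambda/q\rceil .$$
Here $c_1$ is a small constant, and $C_1$ is a large constant chosen after it. In particular $n$ is large, $k\ge\ell$, and $\Lambda\le qg\le2\Lambda$.

**Definition 3.1** (Hard distribution). Draw $N=\lceil n/(100r)\rceil$ independent uniform vertices. Let $\nu$ be their empirical distribution and $S$ its support. Then independently draw:

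- $a\in\Sigma^m$, with every entry of every tuple sampled from $\nu$;
- a uniform $b\in\Sigma^m$;
- a set $Z\subseteq[m]$ of *marked* indices, containing each index with probability $\theta$.

The input is $x=a^Z$.

**Proposition 3.2** (Sparsifiers keep the marks). *With probability at least $0.9$, every $\varepsilon$-cut sparsifier of $x$ contains at least $k/2$ marked indices.*

For a block $U$, an input $x$ and a unit vector $\psi$, call $i$ *light* if
$$\langle\psi,X_i(x)\psi\rangle\le\omega_0:=\frac1{200^2g^6\ell^5}.$$

**Theorem 3.3** (Sensitivity to light positions). *With probability at least $1-m^{-2}$, the input $x$ is* typical *in the following sense. For every block $U$ and every unit vector $\psi$,*
$$\mathbb E\sum_{i\text{ light}}\|\partial_iU(x)\psi\|^2\le\lambda:=Cq\ell\log^{2r+1}m,$$
*where the expectation is over a fresh uniform replacement string.*

The next theorem assigns to each block an exceptional set of marks. One can think of these as the marks that the host has written into it.

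**Theorem 3.4** (A block involves few marks). *Fix $a,b$. Let $U$ be a random block whose law depends arbitrarily on $Z$. It may also be absent, in which case it contributes zero below. There are sets $I(Z,U)\subseteq Z$ such that*
$$\mathbb E\,\Big\|\sum_{i\in Z\setminus I(Z,U)}B_i(a^Z)\Big\|\le Cq^2,\tag{2}$$
$$\mathbb E\,\big|\{i\notin Z:\ i\in I(Z\cup\{i\},U)\}\big|\le\frac{2m}{k\ell}.\tag{3}$$

These three statements are proved in Appendices B, C and D.

## 4 The Time-QRAM Tradeoff

**Theorem 4.1** (Lower bound). *Let $r\ge2$ be a fixed even integer and let $n^{-(r-1)/2}\le\varepsilon<1$. Suppose a $(q,M)$-algorithm outputs an $\varepsilon$-cut sparsifier with probability at least $2/3$ on every list of $m$ unit-weight hyperedges of size at most $r$ on $n$ vertices. For every $\ell$ satisfying (1), its time obeys*
$$T\ge c\,\frac{\sqrt{mn}}{\varepsilon}\cdot\frac{\sqrt\ell}{q^{3/2}\log^{r+1}m}.$$

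**Theorem 4.2** (Upper bounds). *Fix $r$. Let $0<\varepsilon<1$ and $m\ge n/\varepsilon^2$, and let the weights be positive integers at most $m^{O(1)}$. An $\varepsilon$-spectral sparsifier with $\widetilde O(n/\varepsilon^2)$ hyperedges can be found with probability at least $2/3$ in either of the following ways:*

*(a) with $\widetilde O(1)$ qubits, $\widetilde O(M)$ bits of QRAM and time $\widetilde O\big(\frac nM\frac{\sqrt{mn}}\varepsilon\big)$, for any $\sqrt n\le M\le n$;*

*(b) with $\widetilde O(n)$ qubits, no QRAM and time $\widetilde O(\sqrt{mn}/\varepsilon)$.*

The proofs are in Appendices E and F. Theorem 4.2 is assembled from standard tools. Its part (b) shows that the lower bound must restrict the number of qubits.

**Remark 4.3** (Distinct hyperedges). With probability $1-o(1)$ we have $\|\nu\|_\infty=O(\log n/n)$. Two given hyperedges then coincide with probability $O((\log n/n)^r)$, and a given hyperedge is a singleton with probability $O((\log n/n)^{r-1})$. If $m\le n^{r/2-1}$, neither event occurs anywhere, except with probability $o(1)$. The proof of Theorem 4.1 then applies to algorithms that are correct only on hypergraphs with distinct, non-singleton hyperedges.

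## 5 Applications

**Corollary 5.1** (QRAM threshold). *In the setting of Theorem 4.1, let $n^8/\varepsilon^4\le m\le n^{O(1)}$, $q\le n^{1/4}$ and $M\le cn$. Then*
$$T=\widetilde\Omega\Big(\frac{\sqrt{mn}}{\varepsilon}\cdot\frac{\min\{(n/M)^{1/6},n^{1/8}\}}{q^{3/2}}\Big).$$
*In particular, time $\widetilde O(\sqrt{mn}/\varepsilon)$ with $\widetilde O(1)$ qubits requires $M=\widetilde\Omega(n)$.*

*Proof.* Take $\ell=\lfloor c'\min\{(n/(M+q))^{1/3},(n/w)^{1/4}\}\rfloor$ for a small constant $c'$. This gives the first condition of (1). The second follows because $\Lambda\ell\le n$. ∎

**Corollary 5.2** (Lower densities). *In the setting of Theorem 4.1, fix $0<\delta\le3$. If $n^{2+\delta}/\varepsilon^4\le m\le n^{O(1)}$, $q=\widetilde O(1)$ and $M\le n^{\delta/12}$, then $T=\widetilde\Omega(n^{\delta/24}\sqrt{mn}/\varepsilon)$.*

*Proof.* Take $\ell=\lfloor cn^{\delta/12}/w\rfloor$. ∎

**Corollary 5.3** (Spanning sub-hypergraphs). *Theorem 4.1 and the two corollaries above, with $\varepsilon=1/2$, also hold for outputting any sublist with the same connected components as the input.*

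*Proof.* Appendix E uses correctness only through Proposition 3.2. Appendix B proves the same conclusion for such sublists. ∎

## 6 Conclusion and Future Works

For few qubits and sufficiently many hyperedges, the running time of Liu et al. is attainable with $\widetilde O(n)$ bits of QRAM and not with polynomially fewer. Several questions remain.

- For $\sqrt n\le M\le cn$, the slowdown lies between $(n/M)^{1/6}$ and $n/M$, up to logarithms. What is the right exponent?
- Without QRAM, we show that $\widetilde\Omega(n^{1/12})$ qubits are necessary for the full speedup and $\widetilde O(n)$ are sufficient. Is the threshold nearly linear?
- Our proof does not cover simple graphs, adjacency-list access, or a host that reacts to measurements inside a call. What happens in these settings?

## A Useful Properties of Query Products

Over any alphabet, a *query factor* is an operator $\sum_iP_iG_i(x_i)$, where the $P_i$ are fixed orthogonal projectors summing to $\mathbb 1$ and each $G_i(x_i)$ is a contraction commuting with $P_i$. A *query product of length $d$* is a product of fixed contractions and at most $d$ query factors. Different factors may use different projectors. Such a product has degree at most $d$.

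**Lemma A.1.** *For a query product $F$ of length $d$, any $x,b$ and any vector $\xi$,*
$$\sum_{|A|=j}\|\partial_AF(x)\xi\|^2\le(2d)^{2j}\|\xi\|^2 .$$
*The same holds for averages of such products.*

*Proof.* The $t$-th query factor satisfies $O_t(x^J)=O_t(x)+\sum_{i\in J}E_{t,i}$, where $\sum_i\|E_{t,i}\zeta\|^2\le4\|\zeta\|^2$ for all $\zeta$. When the product is expanded, $\partial_AF$ collects the terms whose set of indices is exactly $A$.

Group these terms by the order $i_1,\dots,i_j$ and the times $t_1<\dots<t_j$ of first occurrence. Each group sums to
$$V_jE_{t_j,i_j}V_{j-1}\cdots E_{t_1,i_1}V_0.$$
Here $V_s$ is a stretch of the product on input $x^{\{i_1,\dots,i_s\}}$, so it is a contraction independent of the later indices.

For fixed times, sum the squared norms over $i_j$, then $i_{j-1}$, and so on. The result is at most $4^j\|\xi\|^2$. Each $A$ has at most $j!\binom dj\le d^j$ groups, so Cauchy–Schwarz gives the bound $d^j\binom dj4^j\|\xi\|^2$. The statement for averages follows by convexity. ∎

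**Lemma A.2.** *Let $x,x'$ differ only at $i$, let $U$ be a block, and let $\psi,\psi'$ be unit vectors. Put*
$$\omega=\langle\psi,X_i(x)\psi\rangle,\qquad\beta=\langle\psi',B_i(x')\psi'\rangle,\qquad\eta=\|(U(x')-U(x))\psi\|.$$
*Then $\eta^2\le4\ell\omega$, and*
$$\Delta:=|\langle U(x')\psi',U(x)\psi\rangle-\langle\psi',\psi\rangle|\le\min\{\eta,\ \sqrt\beta\,(\eta+2\sqrt\omega)\}.$$

*Proof.* Let $E=U(x')^*U(x)-\mathbb 1$. Then $\eta=\|E\psi\|$ and $\Delta=|\langle\psi',E\psi\rangle|\le\eta$. Telescoping over the instructions $O_t$ gives
$$E=\sum_tU_{t-1}(x')^*\big(O_t(x')^*O_t(x)-\mathbb 1\big)U_{t-1}(x).$$
Each middle factor is supported on $P_i$ and has norm at most 2. Hence, for every $\zeta$,
$$|\langle\zeta,E\psi\rangle|\le2\sqrt{\omega\,\langle\zeta,X_i(x')\zeta\rangle}.\tag{4}$$
This gives $\eta^2\le4\ell\omega$.

Now write $B=B_i(x')$ and split $\psi'=B\psi'+\zeta$. Since $B^2\preceq B$, the first part contributes at most $\sqrt\beta\,\eta$ to $\Delta$. The inequality $\ell y(1-y)^{2\ell}\le1-(1-y)^\ell$ on $[0,1]$ gives $\langle\zeta,X_i(x')\zeta\rangle\le\beta$. By (4), the second part contributes at most $2\sqrt{\beta\omega}$. ∎

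## B Proof of Proposition 3.2

Call a marked index *clean* if its tuple has $r$ distinct entries, avoids $S$, and has a different vertex set from every other marked tuple. A given marked index fails to be clean with probability at most
$$r^2/n+rN/n+r!\,k/n^r\le0.02.$$
Let $d_v$ count the marked hyperedges containing $v$. Then $\mathbb E\sum_vd_v(d_v-1)\le r^2k^2/n$. By the Chernoff and Markov inequalities, with probability at least $0.9$ all of the following hold:

- $0.9k\le|Z|\le1.1k$;
- at most $0.3k$ marked indices are not clean;
- $\sum_vd_v(d_v-1)\le100r^2k^2/n$.

Take an $\varepsilon$-cut sparsifier $\widetilde H$, and let $o_v$ count the omitted clean hyperedges containing $v$. It suffices to prove $\sum_vo_v\le0.1k$.

Consider $F=Q_H-Q_{\widetilde H}$ on Boolean vectors that vanish on $S$. Unmarked hyperedges have zero energy there, so $\|F\|_\infty\le2\varepsilon k$. A clean hyperedge $e$ has energy $1-\prod_{v\in e}y_v-\prod_{v\in e}(1-y_v)$. As $r$ is even, its Fourier coefficient at $e$ has magnitude $2^{1-r}$. No other hyperedge contributes to that coefficient. Thus (P4) gives $\sum_v\sqrt{o_v}\le C\varepsilon k$.

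If $o_v\ge1$ then $d_v\ge2$, since otherwise $\widetilde H$ would give value zero to the nonzero cut $\{v\}$. Therefore $o_v^2\le2d_v(d_v-1)$. By Hölder's inequality,
$$\sum_vo_v\le\Big(\sum_v\sqrt{o_v}\Big)^{2/3}\Big(\sum_vo_v^2\Big)^{1/3}\le C(\varepsilon k)^{2/3}(k^2/n)^{1/3}=Cc_1^{1/3}k.$$
Here $C$ does not depend on $c_1$, so the sum is at most $0.1k$ for small $c_1$.

For Corollary 5.3, a sublist that preserves components also satisfies $o_v\ge1\Rightarrow d_v\ge2$. With $k=4c_1n$, this gives $\sum_vo_v\le\sum_vd_v(d_v-1)\le400r^2c_1k\le0.1k$. ∎

## C Proof of Theorem 3.3

Fix a block $U$, and let $\mathcal U=U^{\otimes g}$, a query product of length $g\ell$. With $b$ uniform, define
$$\mathcal A(x)=\mathbb E_b\sum_{|A|=g}(\partial_A\mathcal U(x))^*\,\partial_A\mathcal U(x).$$
This operator is positive semidefinite, acts in dimension $2^{qg}$, and has degree at most $2g\ell$ in $x$. We first show that it detects sensitivity to light positions, and then bound its moments.

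**Proposition C.1.** *For every $x$ and every unit vector $\psi$,*
$$\mathbb E_b\sum_{i\text{ light}}\|\partial_iU(x)\psi\|^2\le C\log m\,\big(1+\|\mathcal A(x)\|^{1/g}\big).$$

*Proof.* Fix $b$. Write $h_J=\partial_JU(x)\psi$ and $v_A=\partial_A\mathcal U(x)\psi^{\otimes g}$. By concavity of $t^{1/g}$, it suffices to prove
$$\sum_{i\text{ light}}\|h_i\|^2\le C\log m\,\Big(1+\Big(\sum_{|A|=g}\|v_A\|^2\Big)^{1/g}\Big).\tag{5}$$

*Near orthogonality.* Let $\zeta$ be a unit vector, and let $U_{>t}$ be the product of the instructions after the $t$-th. For light $i$, telescoping and Cauchy–Schwarz give
$$|\langle\zeta,h_i\rangle|^2\le4\omega_0\sum_t\|P_iU_{>t}(x^{\{i\}})^*\zeta\|^2.$$
For each $t$, compare with $U_{>t}(x)^*\zeta$ using Lemma A.1. The sum over $i$ of the squared norms on the right is then at most $2+8\ell^2$. Hence
$$\sum_{i\text{ light}}|\langle\zeta,h_i\rangle|^2\le40\ell^3\omega_0.\tag{6}$$

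*One scale.* Let $\Pi$ project onto the orthogonal complement of the unit vector $h_\emptyset$, and put $\alpha_i=\|\Pi h_i\|$. By (6), applying $\Pi$ lowers the left side of (5) by at most 1. Indices with $\alpha_i^2<1/m$ contribute at most 1 more.

Splitting the rest dyadically gives a set $L$ of light indices with $\alpha\le\alpha_i<2\alpha$, such that the left side of (5) is at most $2+Cs\log m$ for $s=|L|\alpha^2$. We may assume $s\ge1$. By Lemma A.2, $\alpha^2\le4\ell\omega_0$, so $|L|\ge\alpha^{-2}\ge2g$.

*Small cross terms.* Put $\phi_i=\Pi h_i/\alpha_i$. For a uniformly random $g$-subset $A\subseteq L$, define
$$\Xi=\frac1\alpha\sum_{i\in A}\ \sum_{J\subseteq A,\ J\ne\emptyset,\{i\}}|\langle\phi_i,h_J\rangle|.$$
By (6), the singletons $J$ contribute at most $g^2\sqrt{80\ell^3\omega_0}\le9/200$ to $\mathbb E\,\Xi$. For $j\ge2$, Lemma A.1 and Cauchy–Schwarz give
$$\mathbb E\sum_{J\subseteq A,\,|J|=j}\|h_J\|\le(g/|L|)^j|L|^{j/2}(2\ell)^j\le(2g\ell\alpha)^j.$$
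The larger sets therefore contribute at most $8g^3\ell^2\alpha\le16/200$. Thus $\mathbb E\,\Xi\le1/8$, and $\Xi\le1/4$ for at least half of all $A$.

*The lower bound.* Fix such an $A$, and let $\Phi=\bigotimes_{i\in A}\phi_i$. We have
$$v_A=\sum_{J_1\cup\dots\cup J_g=A}h_{J_1}\otimes\dots\otimes h_{J_g}.$$
Since $\langle\phi_i,h_\emptyset\rangle=0$ and $\langle\phi_i,h_i\rangle=\alpha_i$,
$$|\langle\Phi,v_A\rangle|\ge(2-e^\Xi)\prod_{i\in A}\alpha_i\ge0.7\alpha^g.$$
The tensor $v_A$ is symmetric. The projection of $\Phi$ onto the symmetric subspace has squared norm $\operatorname{per}(\langle\phi_i,\phi_j\rangle)/g!$. Bounding the permanent by the product of its absolute row sums shows that this is at most $e^\Xi/g!$. Therefore $\|v_A\|^2\ge g!\,\alpha^{2g}/4$, and
$$\sum_{|A|=g}\|v_A\|^2\ge\frac18\binom{|L|}gg!\,\alpha^{2g}\ge\frac18(s/2)^g.$$
This proves (5). ∎

**Proposition C.2.** *Let $\mu$ be a distribution on $\Sigma$ that is pointwise at least $\kappa$ times the uniform distribution. Then*
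$$\mathbb E_{x\sim\mu^m}\operatorname{Tr}\mathcal A(x)^q\le(262\,q\ell/\kappa)^{qg}.$$

*Proof.* Work in $L_2$ of independent $x,b\sim\mu^m$. The maps $\sigma_i$ that swap $x_i$ and $b_i$ are commuting unitary involutions, and $\partial_i=\sigma_i-1$ on functions of $x$. Use this formula to extend $\partial_i$ to all functions of $(x,b)$.

A function $f$ of degree at most $D$ in the pairs $(x_i,b_i)$ lies in the span of the joint eigenspaces with at most $D$ minus signs. Consequently,
$$\sum_{|A|=j}\|\partial_Af\|^2\le4^j\binom Dj\|f\|^2.\tag{7}$$
Treating $\mathcal U$ as a multiplication operator, we have
$$\sigma_i\mathcal U\sigma_i-\mathcal U=(\sigma_i-1)\mathcal U+\sigma_i\mathcal U(\sigma_i-1).$$
Iterating gives, for every vector-valued $\Psi$,
$$(\partial_A\mathcal U)\Psi=\sum_{J\subseteq A}\sigma_J\,\partial_{A\setminus J}(\mathcal U\,\partial_J\Psi).$$

Suppose $\Psi(x)$ has degree at most $2qg\ell$, and put $D=3qg\ell$. Cauchy–Schwarz and two applications of (7) yield
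$$\sum_{|A|=g}\|(\partial_A\mathcal U)\Psi\|^2\le8^g\sum_j\binom Dj\binom D{g-j}\|\Psi\|^2=8^g\binom{2D}g\|\Psi\|^2\le(131q\ell)^g\|\Psi\|^2.$$
Each summand depends on only $g$ coordinates of $b$, so passing to uniform $b$ costs at most $\kappa^{-g}$. Thus $\langle\Psi,\mathcal A\Psi\rangle\le K\|\Psi\|^2$ for all such $\Psi$, where $K=(131q\ell/\kappa)^g$.

For a fixed unit vector $\xi$, the functions $\Psi_j=\mathcal A^j\xi$ with $j\le q$ obey the degree bound. Cauchy–Schwarz for the positive form of $\mathcal A$ gives
$$\|\Psi_{j+1}\|^2=\langle\Psi_{j+1},\mathcal A\Psi_j\rangle\le K\|\Psi_{j+1}\|\|\Psi_j\|.$$
Hence $\|\Psi_q\|\le K^q$. Summing over $2^{qg}$ basis vectors finishes the proof. ∎

The hard distribution only has $\kappa=\theta$, which is far too small. We reach it by extrapolation, using the randomness of $S$.

**Proposition C.3.** *Under the hard distribution, $\mathbb E\operatorname{Tr}\mathcal A(x)^q\le(Cq\ell\log^{2r}n)^{qg}$.*

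*Proof.* Let $u$ be uniform on $[n]$. For a distribution $\pi$ on $[n]$, let $f(\pi)$ be the mean of $\operatorname{Tr}\mathcal A(x)^q$ when the $x_i$ are independent with law $(1-\theta)\pi^{\otimes r}+\theta u^{\otimes r}$. This is a polynomial in $\pi$ of degree at most $D=2rqg\ell$. By Lemma A.1,
$$0\le f\le2^{qg}(2g\ell)^{2qg}\le n^{3qg}.$$

Let $\nu_{N'}$ be the empirical distribution of $N'$ uniform vertices, and put
$$P(t,1/N')=\mathbb E\,f\big(u+t(\nu_{N'}-u)\big).$$
We must bound $P(1,1/N)$.

The coefficient of $t^s$ is a fixed linear function of $\mathbb E(\nu_{N'}-u)^{\otimes s}$. Expand this moment according to which samples coincide. Patterns in which some sample occurs only once have mean zero. Every other pattern uses $p\le s/2$ samples and has coefficient $N'(N'-1)\cdots(N'-p+1)/N'^s$. It follows that
$$P(t,y)=\sum_{i\le D}P_i(t)y^i,\qquad\deg P_i\le2i.$$

For $t\in[0,1]$, (P3) gives $|P(t,y)|\le C_0n^{3qg}$ on $0\le y\le c_0/D$. By (1), this interval contains $1/N$. Put $j=\lceil3qg\log n\rceil$ and $R(t)=\sum_{i<j}P_i(t)N^{-i}$. Taylor's theorem and (P1) give
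$$|P(t,1/N)-R(t)|\le C_0n^{3qg}\Big(\frac{e^2D^3}{c_0j^2N}\Big)^j\le C_0.$$
The last step holds because the ratio in parentheses is $O(\Lambda\ell^3/n)$, which is at most $1/2$ by (1).

Let $\kappa=\log^{-2}n$. For $t\le1-\kappa$, the law of each $x_i$ is at least $\kappa^r$ times uniform, whatever the samples are. Proposition C.2 therefore bounds $|R|$ on $[0,1-\kappa]$ by $(262q\ell\kappa^{-r})^{qg}+C_0$. Since $\deg R<2j$, (P2) extends this bound to $t=1$ at the cost of a factor $e^{6j\sqrt\kappa}\le e^{24qg}$. ∎

*Proof of Theorem 3.3.* By Proposition C.3 and Markov's inequality, a fixed block satisfies $\|\mathcal A(x)\|^{1/g}\le Cq\ell\log^{2r}n$ except with probability $8^{-qg}\le8^{-\Lambda}$. A union bound over at most $2^\Lambda$ blocks leaves failure probability $4^{-\Lambda}\le m^{-2}$. Now apply Proposition C.1. ∎

## D Proof of Theorem 3.4

Put $\theta'=\theta\Lambda\ell$. For a fixed block $U$, let $\mu(Z)$ be the joint probability of $Z$ and $U$.

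**The partition.** Start with the family $\mathcal R$ of all subsets of $[m]$. While $\mu(\mathcal R)>2^{-2\Lambda}$, choose a set $I$ maximizing
$$\mu\{Z\in\mathcal R:Z\supseteq I\}\,/\,\theta'^{\,|I|}.$$
Remove the part $\mathcal P=\{Z\in\mathcal R:Z\supseteq I\}$ from $\mathcal R$, and set $I(Z,U)=I$ on it. On the final remainder, set $I(Z,U)=\emptyset$.

The family $\mathcal R$ is always closed under taking subsets. Comparing $I$ with three competitors gives three properties.

1. Comparing with $\emptyset$ gives $\theta'^{\,|I|}2^{-2\Lambda}\le\mu(\mathcal P)\le\theta^{|I|}$. Hence $|I|\le2\Lambda$.
2. Comparing with $I\cup A$ gives $\Pr[A\subseteq Z\mid\mathcal P,U]\le\theta'^{\,|A|}$ for every $A$ disjoint from $I$.
3. For $i\in I$, comparing with $I\setminus\{i\}$ and using closure under subsets gives $\sum_{Z\in\mathcal P}\mu(Z\setminus\{i\})\le\mu(\mathcal P)/\theta'$.

Sum property 3 over $i\in I$, over parts and over blocks. By property 1, the left side of (3) is at most $2\Lambda/\theta'=2m/(k\ell)$.

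The final remainders have total probability at most $2^{-\Lambda}\le1/m$, so they contribute at most 1 to (2). It remains to prove (2) conditioned on one block and one part $\mathcal P$.

**A low-degree approximation.** For $Y\subseteq[m]$, define
$$W(x,Y)=\Big(\mathbb 1-\frac1\ell\sum_{i\in Y}X_i(x)\Big)^\ell=\Big(\frac1\ell\sum_{t=0}^{\ell-1}U_t(x)^*\Big(\sum_{i\notin Y}P_i\Big)U_t(x)\Big)^\ell .$$
Regard membership in $Y$ as an extra bit of each coordinate. Then $W$ is an average of query products of length $2\ell^2$ over $\Sigma\times\{0,1\}$. Moreover, $W(x,\emptyset)-W(x,\{i\})=B_i(x)$.

For $A,Y$ disjoint from $I$, let $W_{A,Y}$ be $\partial_AW$ at the point $(a^I,\emptyset)$, with replacement values $(b_i,1_{i\in Y})$. It depends on $Y$ only through $Y\cap A$. For $Y\subseteq Z\setminus I$,
$$W(a^Z,Y)=\sum_{A\subseteq Z\setminus I}W_{A,Y}.\tag{8}$$

Put $\gamma_A=\max_Y\|W_{A,Y}\|$. Apply Lemma A.1 to each of $2^q$ basis vectors and average over uniform $Y$. This gives $\sum_{|A|=j}\gamma_A^2\le2^{j+q}(4\ell^2)^{2j}$. Define
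$$\operatorname{err}(Z)=\sum_{A\subseteq Z\setminus I,\ |A|>q}|A|\,\gamma_A.$$
By (1), $\theta'\sqrt m\le(\Lambda\ell)^{-2}$. Property 2 and Cauchy–Schwarz now give
$$\mathbb E[\operatorname{err}\mid\mathcal P,U]\le2^{q/2}\sum_{j>q}j\big(4\ell^2\theta'\sqrt{2m}\big)^j\le2^{q/2}\sum_{j>q}j4^{-j}\le1.$$

**Applying Markov's inequality for polynomials.** Fix $Z\in\mathcal P$ and truncate (8) to $|A|\le q$. Average over a set $Y$ containing each element of $Z\setminus I$ independently with probability $\rho$. The result is an operator polynomial in $\rho$ of degree at most $q$, with norm at most $1+\operatorname{err}(Z)$ on $[0,1]$.

Apply (P1) to the real parts of its matrix elements between unit vectors. Its derivative at zero then has norm at most $2q^2(1+\operatorname{err}(Z))$.

Without truncation, this derivative is $-\sum_{i\in Z\setminus I}B_i(a^Z)$. Truncation changes it by at most $2\operatorname{err}(Z)$, because $W_{A,\{i\}}=W_{A,\emptyset}$ unless $i\in A$. Taking expectations proves (2). ∎

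## E Proof of Theorem 4.1

We may assume $T\le m/8$, since otherwise (1) already gives the bound. By Proposition 3.2, the output contains at least $k/2$ marks with probability at least $1/2$. Fix the host's coins so that this remains true.

Draw an independent uniform $i\in[m]$, and let $x=a^Z$ and $x'=a^{Z\cup\{i\}}$. On $x$, the output contains $i$ with probability at most $T/m\le1/8$. On $x'$, the probability equals the expected number of output marks divided by $k$, which is at least $1/4$. The two runs therefore have expected total variation distance at least $1/8$.

**The progress measure.** View the algorithm as a tree whose nodes $\tau$ are histories of measurement outcomes. Let $p_\tau,p'_\tau$ be the probabilities of reaching $\tau$ on $x,x'$. The inequality $\sum\sqrt{pp'}\le1-\mathrm{TV}^2/2$ gives
$$\mathbb E\sum_{\tau\text{ leaf}}\sqrt{p_\tau p'_\tau}\le1-2^{-7}.$$

Call $\tau$ *active* if $p,p'$ are within a factor $2^{18}$ of each other at $\tau$ and at all its ancestors. The first inactive nodes form an antichain, and their total weight $\sum\sqrt{pp'}$ is at most $2^{-8}$.

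Let $\varphi_\tau,\varphi'_\tau$ be the final states of the call at an internal node $\tau$. Its children have total weight at least $\sqrt{p_\tau p'_\tau}\operatorname{Re}\langle\varphi'_\tau,\varphi_\tau\rangle$. Telescoping from the root gives
$$2^{-8}\le\mathbb E\sum_{\tau\text{ active, internal}}\sqrt{p_\tau p'_\tau}\,\big(1-\operatorname{Re}\langle\varphi'_\tau,\varphi_\tau\rangle\big).\tag{9}$$

Split each call into an initial piece of length $\ell_\tau<\ell$ followed by full blocks. We bound the contribution of each piece to (9).

**Initial pieces.** Both runs of a call start in the same state. By Lemma A.1, the initial piece lowers the real inner product by at most $2\ell_\tau^2/m$ on average over $i$. On active nodes $\sqrt{pp'}\le2^9p$, and $\sum_\tau p_\tau\ell_\tau\le T$. All initial pieces together contribute at most $CT\ell/m$.

**Full blocks.** Fix $s\le T/\ell$. The nodes whose call contains the $s$-th full block of the execution form an antichain. At such a node, let $U$ be that block, and let $\psi,\psi'$ be the states entering it on $x,x'$. Define $\Delta,\eta,\omega,\beta$ as in Lemma A.2.

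For nonnegative $f$, with sums over this antichain, put
$$\mathbb M[f]=\mathbb E\,1_{i\notin Z}\sum_{\tau\text{ active}}\sqrt{p_\tau p'_\tau}\,f,$$
$$\mathbb M_0[f]=\mathbb E\,1_{i\notin Z}\sum_\tau p_\tau f,\qquad\mathbb M_1[f]=\mathbb E\,1_{i\notin Z}\sum_\tau p'_\tau f.$$
Then $\mathbb M[f]\le2^9\min\{\mathbb M_0[f],\mathbb M_1[f]\}$. If $i\in Z$ the inputs coincide, so the $s$-th block contributes at most $\mathbb M[\Delta]$ to (9).

Apply Theorem 3.4 to the $s$-th block. Call a term *bad* if any of the following holds, and *good* otherwise:

- $x$ is not typical;
- $i$ is not light for $(U,x,\psi)$;
- $i\in I(Z\cup\{i\},U)$.

At most $\ell/\omega_0$ indices are not light. Theorem 3.3, (3) and (1) give
$$\mathbb M_0[1_{\rm bad}]\le m^{-2}+\frac{Cg^6\ell^6}m+\frac2{k\ell}\le\frac C{k\ell}.$$
Lemma A.1 gives $\mathbb M_0[\eta^2]\le4\ell^2/m$. Since $\Delta\le\eta$, Cauchy–Schwarz yields
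$$\mathbb M[1_{\rm bad}\Delta]\le C\sqrt{\ell/(mk)}.$$

For the good terms, note that $b_i$ is uniform given $x$ and $Z$ whenever $i\notin Z$. The quantities $p_\tau$ and $\psi$, typicality and lightness do not depend on this $b_i$. Theorem 3.3 therefore gives
$$\mathbb M_0\big[1_{\rm good}(\eta+2\sqrt\omega)^2\big]\le(2\lambda+8\ell)/m.$$

In $\mathbb M_1$, change variables to $Z'=Z\cup\{i\}$ and use $\Pr[Z]\le\Pr[Z']/\theta$. The state $\psi'$ depends only on $\tau$ and $a^{Z'}$, so it is the same for all $i\in Z'$. By (2),
$$\mathbb M_1[1_{\rm good}\beta]\le\frac1k\,\mathbb E\Big\|\sum_{i\in Z'\setminus I(Z',U)}B_i(a^{Z'})\Big\|\le\frac{Cq^2}k.$$
Lemma A.2 and Cauchy–Schwarz now give $\mathbb M[\Delta]\le Cq\sqrt{\lambda/(mk)}$.

**Conclusion.** Summing over all pieces in (9),
$$2^{-8}\le\frac{CT\ell}m+\frac T\ell\cdot Cq\sqrt{\frac\lambda{mk}}\le CT\,\frac{q^{3/2}\log^{r+1}m}{\sqrt{mk\ell}}.$$
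The last step uses $m\ge k\ell^3$. Substituting $k=c_1n/\varepsilon^2$ proves the theorem. ∎

## F Proof of Theorem 4.2

Every subroutine below is repeated until its failure probability is inverse polynomial in $m$. We rescale $\varepsilon$ by a constant at the end.

**Reduction to sampling.** Split each hyperedge's weight equally among its pairs. This gives an underlying multigraph with $O(m)$ edges and Laplacian $L$.

Suppose the host has a sparse Laplacian $\widetilde L$ such that $\widetilde L+\gamma\mathbb 1$ approximates $L+\gamma\mathbb 1$ within a constant factor. The sketch of Spielman and Srivastava (2011) gives each vertex a label of $\widetilde O(1)$ bits. The two endpoint labels and the weight of an edge $f$ determine a constant-factor overestimate $z_f$ of its leverage score with respect to $L+\gamma\mathbb 1$. Round $z_f$ up to a power of two that is at least $1/m$. There are then $O(\log m)$ score values, and $\sum_fz_f=O(n)$.

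It suffices to perform the following task, for some $s=\widetilde O(n/\varepsilon^2)$ with $s\ge n/\varepsilon^2$:

> Estimate $\sum_fz_f$ within a factor $1\pm O(\varepsilon)$, and draw $s$ independent edges with probabilities within a factor $1\pm O(\varepsilon)$ of $z_f/\sum_fz_f$.

To see this, follow Kapralov et al. (2017). Start with $\widetilde L=0$ and a polynomially bounded $\gamma\ge\|L\|$. By the matrix Chernoff bound, performing the task at small constant accuracy gives a new $\widetilde L$ that is valid for $\gamma/2$. After $O(\log m)$ rounds, $\gamma$ is below the least nonzero eigenvalue of $L$.

Now perform the task at accuracy $\varepsilon$, and replace each sampled edge by its hyperedge. Hyperedge $e$ is drawn with probability $\mu_e=\Omega(w_eR_e/n)$, where $R_e$ is the largest effective resistance between two of its vertices. Lee's (2023) sampling theorem, in the overestimate form used by Liu et al. (2025, Appendix C), states that $\widetilde O(n/\varepsilon^2)$ such samples with weights $w_e/(s\mu_e)$ form an $\varepsilon$-spectral sparsifier with probability at least $0.9$. The host knows these weights within a factor $1\pm O(\varepsilon)$, which suffices.

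**Sampling from one class.** Let $\mathcal C$ be a class of edges with a coherent membership test, and let $1\le K\le\widetilde O(m)$. Append $K$ dummy members to it. Amplitude estimation (Brassard et al., 2002) finds the padded size within a factor $1\pm\varepsilon$ using $\widetilde O(\sqrt{m/K}/\varepsilon)$ tests. Then draw $\widetilde O(K)$ uniform members by amplitude amplification, using $\widetilde O(\sqrt{m/K})$ tests each.

If the estimate is at least $3K$, subtracting $K$ estimates $|\mathcal C|$ within a factor $1\pm O(\varepsilon)$, and a constant fraction of the samples are real. Otherwise the samples list all of $\mathcal C$. In either case we obtain the estimate and, if $\mathcal C$ is nonempty, $K$ independent uniform members.

To perform the task, partition the edges into classes of equal score and estimate their sizes. The host draws $s$ class names in proportion to score times estimated size. We then draw the requested number of members from each class.

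**Part (a).** Divide the vertices into $O(n/M)$ groups of size at most $M$. A class consists of the edges with a given score and a given pair of endpoint groups. Its test needs only the labels of those two groups, which occupy $\widetilde O(M)$ bits of QRAM.

There are $J=\widetilde O((n/M)^2)$ classes. Counting with $K=1$ costs $\widetilde O(J\sqrt m/\varepsilon)$ in total. By Cauchy–Schwarz, drawing the samples adds $\widetilde O(\sqrt{mJs})$. For $M\ge\sqrt n$, both terms are $\widetilde O\big(\frac nM\frac{\sqrt{mn}}\varepsilon\big)$.

**Part (b).** Use one class per score, take $K=s$, and store the labels in qubits. A reversible sorting network performs up to $n$ simultaneous coherent lookups in this table with $\widetilde O(n)$ gates and qubits (Beals et al., 2013).

Counting then costs $\widetilde O(n\sqrt{m/s}/\varepsilon)=\widetilde O(\sqrt{mn})$. Running the amplitude amplifications $n$ at a time makes each test cost $\widetilde O(1)$ gates on average. Sampling therefore costs $\widetilde O(\sqrt{ms})=\widetilde O(\sqrt{mn}/\varepsilon)$. ∎
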